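# The Value of Randomization in Online Customer Selection

Claude

*Autonomous unpublished manuscript*

In online customer selection, a supplier accepts or rejects each customer on arrival, pays for the rejections, and afterwards serves the accepted customers at minimum cost. We ask how much the supplier can gain by randomizing against an oblivious adversary.

First, let rejection costs be arbitrary, and let the production cost be a nondecreasing function of the set of customer types served, out of $n$ types. For every such cost we characterize the best deterministic competitive ratio exactly. A ratio $c$ is attainable if and only if no-shows of conditional probability at most $1/c$ can never reduce the expected production cost by more than a factor of $c$. One posted-price algorithm, not efficient in general, attains this ratio. We deduce that randomization gains at most a factor of 2 when all the associated cost games have nonempty cores. The largest possible gain is $\Theta(\log n/\log\log n)$ for subadditive costs and $n^{\Theta(1)}$ for general costs.

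Second, we consider economic lot sizing with stationary costs and a common per-unit rejection cost. Its optimal randomized ratio is $1/(1-\Omega)=2.3102\ldots$, where $\Omega e^{\Omega}=1$, and an efficient algorithm attains it.

*Key words:* online optimization; customer selection; randomized algorithms; lot sizing

## 1. Introduction

Elmachtoub and Levi (2016) introduced supply chain models in which a supplier answers each customer immediately and plans production only after the last one has arrived. Their two algorithms, Copycat and StablePair, are deterministic, and their lower bound of 2 concerns deterministic algorithms. It is natural to ask what a random decision is worth in this setting.

The two-phase structure makes the question unusual. In most online covering problems, imitating a randomized algorithm means buying a solution as one goes. Here nothing is bought during selection. A deterministic supplier can reason about many hypothetical sets of customers and pay only for the set it accepts. This suggests that randomization may be worth little. On the other hand, serving nearly all of a set of customers can be much cheaper than serving all of them, and a random filter can exploit the difference.

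We determine which effect prevails for three broad classes of production costs. We then find the best randomized guarantee for the central example of Elmachtoub and Levi, the Economic Lot Sizing (ELS) problem.

### 1.1. Contributions

The first contribution is an exact description of what deterministic algorithms can do. Suppose that the production cost $P$ is a nondecreasing function of the set of types served, that there are finitely many types, and that rejection costs are arbitrary. Imagine a random sequence of bookings $B$, of which a subset $S$ shows up. Theorem 1 states that a deterministic $c$-competitive algorithm exists if and only if
$$\mathbb E\,P(B)\le c\,\mathbb E\,P(S)$$
whenever each booking, at the time it is made, has no-show probability at most $1/c$. This criterion mentions neither algorithms nor rejection costs, and it requires no economies of scale. Its dual is a finite linear system. The *Phantom Algorithm* turns any solution of that system into a $c$-competitive posted-price rule.

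The second contribution is a comparison of the best deterministic and randomized ratios in the same model (Theorems 2 and 3). Running time is unrestricted in this comparison.

| Production costs on at most $n$ types | Largest factor gained by randomizing |
|---|---|
| All cost games have nonempty cores | at most $2$ |
| Subadditive | $\Theta(\log n/\log\log n)$ |
| All nondecreasing costs | $n^{\Theta(1)}$ |

In particular, some subadditive costs admit a 13-competitive randomized algorithm although their deterministic ratios grow without bound.

The third contribution concerns ELS with stationary setup and holding costs and a common per-unit rejection cost. Elmachtoub and Levi (2016) prove a guarantee of 3. The randomized *Staircase Algorithm* achieves $1/(1-\Omega)=2.3102\ldots$, and no algorithm has a smaller worst-case ratio (Theorems 4 and 5). The lower bound also applies to joint replenishment, which contains ELS. We do not determine the optimal randomized ratios for joint replenishment or facility location.

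### 1.2. Literature Review

The closest general framework is that of Elmachtoub and Levi (2015), who convert suitable cost sharing mechanisms into selection algorithms with polylogarithmic ratios. Their condition is sufficient, whereas Theorem 1 is necessary and sufficient. Optimal threshold policies and exact characterizations are also known for online welfare maximization with convex costs of total load (Tan et al. (2023), Sang et al. (2026)). Ben-David et al. (1994) give general derandomization theorems for adaptive adversaries. These do not apply to the oblivious adversary considered here.

For the rent-or-buy problem, randomization lowers the ratio from 2 to $e/(e-1)$ (Karlin et al. (1994)). The same constant is optimal for TCP acknowledgment (Karlin et al. (2003)) and for a submodular form of ski rental (Zhang and Conitzer (2020)). Theorem 5 shows that ELS with online customer selection is strictly harder. The constant $2.3102\ldots$ also appears in a different problem, online batching with predictions (Lu et al. (2026)).

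Several of our tools are borrowed. Sampling a request with probability equal to a ratio of costs goes back to Meyerson (2001) and Awerbuch et al. (2004). Phantom uses such a sample only as a thought experiment. The no-show criterion is analogous to the halo function of differentiation theory (de Guzmán (1975)), and its use for lower bounds follows Yao (1977). Section 4.2 uses a standard type of set system with a large integrality gap. Staircase combines the exponential growth rule of randomized rent-or-buy with a shifted grid (Hochbaum and Maass (1985)), and adds a rule for moving a tentative order earlier.

## 2. General Model

Customers $1,2,\dots$ arrive one at a time, and their number is unknown. Customer $k$ reveals its requirements and a rejection cost $r_k\ge0$, and is irrevocably accepted or rejected. Let $U_k$ be the first $k$ customers and $U$ the whole sequence. An algorithm that accepts $\mathcal A$ and rejects $\mathcal R$ pays
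$$C(U)=P(\mathcal A)+R(\mathcal R),\qquad R(T)=\sum_{k\in T}r_k .$$
The production cost $P$ is finite and nondecreasing, with $P(\emptyset)=0$. The optimal offline cost is $C^*(U)$, attained by a partition $(\mathcal A^*,\mathcal R^*)$. An algorithm is *$c$-competitive* if $\mathbb E\,C(U)\le c\,C^*(U)$ for every fixed sequence $U$. All ratios are taken to be at least 1.

In Sections 3 and 4, the requirement of a customer is a *type* from a known set $X$ of size $n$. Types may repeat, rejection costs are arbitrary, and $P$ depends only on the set of types served. Thus $P$ is a function on subsets of $X$. This covers, for example, network design and covering problems. Let $\mathrm{Det}(P)$ and $\mathrm{Rand}(P)$ be the infima of the ratios of deterministic and randomized algorithms.

### 2.1. Tariffs and Booking Processes

A *list* is a sequence of distinct types, which we also treat as a set. A *tariff* assigns a number $w(B,x)\ge0$ to each list $B$ and type $x\notin B$. For $B=(x_1,\dots,x_m)$ and $T\subseteq B$, write
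$$w_B(T)=\sum_{x_i\in T}w\big((x_1,\dots,x_{i-1}),x_i\big).$$
The tariff is *$c$-balanced* if
$$P(B)+w_B(B)\le c\,\big[P(S)+w_B(B\setminus S)\big]\quad\text{for all lists }B\text{ and all }S\subseteq B. \tag{1}$$

A *booking process* is a random pair $(B,S)$, where $B$ is a list and $S\subseteq B$. It has *no-show rate at most $\varepsilon$* if, for every nonempty list $v$ with last type $x$,
$$\Pr[B\text{ begins with }v\text{ and }x\notin S]\le\varepsilon\Pr[B\text{ begins with }v].$$
No-shows may be correlated with each other and with later bookings. Multiplying by the tariff of the last entry of $v$ and summing over $v$ gives, for every tariff,
$$\mathbb E\,w_B(B\setminus S)\le\varepsilon\,\mathbb E\,w_B(B). \tag{2}$$

## 3. Algorithms

### 3.1. Phantom Algorithm

Fix a tariff, and put $w(B,x)=0$ when $x\in B$. The algorithm maintains the distribution of a random list $B$, initially empty. When customer $k$ arrives with type $x_k$, it computes the price $W_k=\mathbb E\,w(B,x_k)$.

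**Phantom Algorithm:** Customer $k$ is accepted exactly when $r_k\ge W_k$.

The list is then updated as follows. An accepted customer is *marked*. A rejected customer is marked with probability $r_k/W_k$, independently of the past. If $k$ is marked and $x_k\notin B$, then $x_k$ is appended to $B$. Rejected customers therefore remain as phantoms that affect later prices. The list is never sampled, so the algorithm is deterministic.

**Lemma 1.** *With a $c$-balanced tariff, Phantom is $c$-competitive.*

*Proof.* If $k$ is marked, let $Z_k$ be $w(B,x_k)$ evaluated just before $k$ arrives. Otherwise let $Z_k=0$. By independence, $\mathbb E Z_k=\min\{r_k,W_k\}$, which equals $r_k$ for a rejected customer.

The final list $B$ contains every accepted type, and $w_B(B)=\sum_kZ_k$. Hence $C(U)\le\mathbb E[P(B)+w_B(B)]$. Let $S$ consist of the types that were appended by customers in $\mathcal A^*$. Then $P(S)\le P(\mathcal A^*)$ and $w_B(B\setminus S)=\sum_{k\in\mathcal R^*}Z_k$. Taking expectations in (1) gives $C(U)\le c[P(\mathcal A^*)+R(\mathcal R^*)]$. $\square$

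**Example 1.** For submodular $P$, take $w(B,x)=P(B\cup\{x\})-P(B)$. Then $w_B(B)=P(B)$ and $w_B(S)\le P(S)$, so the tariff is 2-balanced. This recovers the ratio that Elmachtoub and Levi (2016) obtain with Copycat. $\square$

### 3.2. Optimality of Phantom

The only obstruction to a balanced tariff is a booking process.

**Lemma 2.** *If no $c$-balanced tariff exists, then some booking process with no-show rate at most $1/c$ has $\mathbb E P(B)>c\,\mathbb E P(S)$.*

*Proof.* Index the tariff by nonempty lists $v$, so that $w_v$ is the charge for the last type $x(v)$ of $v$. Then (1) is the finite system
$$\sum_{v\text{ a prefix of }B}\big(1-c\,\mathbf 1[x(v)\notin S]\big)w_v\le cP(S)-P(B),\qquad w\ge0 .$$
If it is infeasible, Farkas' lemma gives nonnegative multipliers on the pairs $(B,S)$ whose combination has nonnegative coefficients and a negative right side. Normalize the multipliers to a probability distribution. Nonnegativity of the coefficient of $w_v$ is the no-show condition at $v$. Negativity of the right side is the stated inequality. $\square$

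The next lemma extracts a tariff from an arbitrary algorithm by repeating each type until it is likely to have been accepted. We state it for randomized algorithms, for use in Section 4.

**Lemma 3.** *Fix a $\rho$-competitive algorithm, $\theta\in(0,1]$ and $\eta>0$. For every list $B$ there is a random set $A(B)\subseteq B$ such that:*

1. *Each type of $B$ is missing from $A(B)$ with probability less than $\theta$. If the algorithm is deterministic, then $A(B)=B$.*
2. *Every booking process with no-show rate at most $\theta/\rho$, drawn independently of these sets, satisfies $\mathbb E P(A(B))\le\rho\,\mathbb E P(S)+\rho n\eta$.*

*Proof.* We define a customer sequence $\sigma(B)$ for each list, starting from the empty sequence. To extend $B$ by $x$, append to $\sigma(B)$ copies of a customer with type $x$ and rejection cost $\eta$. Use the least number $\ell$ of copies for which the probability that all of them are rejected is less than $\theta$.

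Such an $\ell$ exists. Otherwise the expected rejection cost would grow without bound, while the optimum stays at most $P(X)$. Also $\ell\ge1$. Define $w(B,x)=(\ell-1)\eta$. By minimality, the expected rejection cost of these copies is at least $\theta\,w(B,x)$. The construction uses only the law of the algorithm and not its coin flips.

Let $A(B)$ be the set of types accepted on $\sigma(B)$. Property 1 holds by construction. For any $S\subseteq B$, comparison with the solution that accepts exactly the types in $S$ gives
$$\mathbb E P(A(B))+\theta\,w_B(B)\le\rho\big[P(S)+w_B(B\setminus S)+n\eta\big].$$
Average over the booking process. By (2), the tariff term on the right is at most the one on the left, and Property 2 follows. $\square$

These three lemmas give the characterization.

**Theorem 1.** *Let $P$ be a nondecreasing cost on a finite set of types, with arbitrary rejection costs. For every $c\ge1$, the following are equivalent.*

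*(i) There is a deterministic $c$-competitive algorithm.*

*(ii) Every booking process with no-show rate at most $1/c$ satisfies $\mathbb E P(B)\le c\,\mathbb E P(S)$.*

*(iii) There is a $c$-balanced tariff.*

*Proof.* Lemma 3 with $\theta=1$, $\rho=c$ and $\eta\to0$ shows that (i) implies (ii). Lemma 2 shows that (ii) implies (iii). Lemma 1 shows that (iii) implies (i). $\square$

Since $W_k$ does not depend on $r_k$, posted prices attain every deterministically attainable ratio. Moreover, (ii) is preserved under addition of costs. Hence $\mathrm{Det}(P_1+\dots+P_m)\le\max_i\mathrm{Det}(P_i)$, so a supply chain whose stage costs add is no harder than its hardest stage.

## 4. Subadditive and General Cost Problems with Online Customer Selection

The cost $P$ is *subadditive* if $P(S\cup T)\le P(S)+P(T)$ for all $S$ and $T$. It has *$\gamma$-approximate cores* if every $B\subseteq X$ has a vector $y^B\in\mathbb R_+^B$ with
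$$y^B(B)\ge P(B)/\gamma\qquad\text{and}\qquad y^B(T)\le P(T)\ \text{ for all }T\subseteq B .$$
The case $\gamma=1$ says that the cost game on every set of types has a nonempty core. It includes all submodular costs.

### 4.1. Bounding the Value of Randomization

To derandomize an algorithm, it now suffices to verify condition (ii) of Theorem 1.

**Theorem 2.** *Let $P$ be a nondecreasing cost on $n$ types, with arbitrary rejection costs.*

*(a) If $P$ has $\gamma$-approximate cores, then $\mathrm{Det}(P)\le(1+\gamma)\mathrm{Rand}(P)$.*

*(b) If $P$ is subadditive and $j$ is a positive integer with $(2j)^j\ge2n$, then $\mathrm{Det}(P)\le2j\,\mathrm{Rand}(P)$.*

*(c) In all cases, $\mathrm{Det}(P)\le(n+1)\mathrm{Rand}(P)$.*

*Proof.* Fix a $\rho$-competitive randomized algorithm.

(a) Take a booking process with no-show rate at most $\varepsilon=1/((1+\gamma)\rho)$. For a list $v$ with last type $x$, define
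$$w_v=\mathbb E[y^B_x\mid B\text{ begins with }v],$$
with $w_v=0$ if the event has probability zero. Present each type of $B$ once, in order, with this tariff as its rejection cost.

The decision on $x$ depends only on $v$ and the algorithm's coins. The expected rejection cost therefore equals $\mathbb E\,y^B(\mathcal R)$. The production cost is at least $y^B(\mathcal A)$. So the algorithm pays at least $Y=\mathbb E\,y^B(B)=\mathbb E\,w_B(B)$ in expectation. Competitiveness and (2) give $Y\le\rho(\mathbb E P(S)+\varepsilon Y)$. Rearranging,
$$\mathbb E P(B)\le\gamma Y\le(1+\gamma)\rho\,\mathbb E P(S).$$

(b) Apply Lemma 3 with $\theta=1/(2j)$. For a fixed list $B$, the union of $j$ independent copies of $A(B)$ equals $B$ with probability at least $1-n\theta^j\ge1/2$. Subadditivity gives $P(B)\le2j\,\mathbb E P(A(B))$. Property 2, with $\eta\to0$, now gives (ii) for $c=2j\rho$.

(c) Apply Lemma 3 with $\theta=1/(n+1)$. Then $A(B)=B$ with probability at least $1/(n+1)$, so $P(B)\le(n+1)\mathbb E P(A(B))$. Conclude as in (b). $\square$

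### 4.2. Supplier Selection with Vetoes

The following problem shows that a large gain is possible. Fix integers $L\ge2$ and $p\ge1$. There are $M=L^{p+1}$ suppliers. A type is a set of $L$ suppliers that the customer vetoes, and any other supplier can serve that customer. Let $\chi(T)$ be the least number of suppliers that together serve all types in $T$, and set
$$P_{L,p}(T)=\chi(T)^p .$$
There are $\binom ML$ types, and the cost is subadditive when $p=1$.

**Lemma 4.** $\mathrm{Det}(P_{L,p})\ge L^p$.

*Proof.* Book all types in a fixed order. Choose one supplier uniformly at random, and let $S$ be the types that it can serve. The no-show rate is $L/M=L^{-p}$, and $P(S)=1$. Every set of $L$ suppliers is vetoed by some type, so $P(B)=(L+1)^p$. Condition (ii) of Theorem 1 therefore fails for every $c\le L^p$. $\square$

**Lemma 5.** $\mathrm{Rand}(P_{L,p})\le13^p$.

*Proof.* Draw an infinite sequence of independent uniform suppliers. Reject customer $k$ as long as $C^*(U_k)<1$. The optimum also rejects everyone at these stages, so this costs at most $C^*(U)$.

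For $j=2,4,8,\dots$, let *phase $j$* consist of the customers $k$ with $(j/2)^p\le C^*(U_k)<j^p$. In phase $j$, call a $j$-tuple of suppliers *live at $k$* if the customers of $U_k$ that it cannot serve have total rejection cost less than $j^p$. Accept $k$ if at least one of the following holds, and reject it otherwise.

1. Every tuple that is live at $k$ can serve $k$.
2. One of the first $2j$ random suppliers can serve $k$.

We first bound the rejection cost of phase $j$. Assign each customer that fails the first test to a live tuple that cannot serve it. A tuple is still live when its last customer is assigned, so it receives total rejection cost less than $j^p$. There are $M^j$ tuples. The first test is deterministic, and each customer fails the second with probability $(L/M)^{2j}\le M^{-j}$. The expected rejection cost of the phase is thus at most $j^p$.

Next consider production. The optimum at the last customer of phase $j$ uses fewer than $j$ suppliers. Any $j$-tuple containing them is live throughout the phase, so it serves everyone accepted by the first test in that phase. If $J$ is the last phase, then
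$$\chi(\mathcal A)\le(2+4+\dots+J)+2J\le4J .$$
Since $J^p\le2^pC^*(U)$, the expected total cost is at most $(1+2^{p+1}+8^p)C^*(U)\le13^pC^*(U)$. $\square$

Together with Theorem 2, these lemmas determine the value of randomization.

**Theorem 3.** *With arbitrary rejection costs and at most $n$ types, the supremum of $\mathrm{Det}(P)/\mathrm{Rand}(P)$ is $\Theta(\log n/\log\log n)$ over nondecreasing subadditive costs, and $n^{\Theta(1)}$ over all nondecreasing costs.*

*Proof.* The upper bounds are parts (b) and (c) of Theorem 2. The subadditive cost $P_{L,1}$ has at most $L^{2L}$ types and a gap of at least $L/13$. The cost $P_{26,p}$ has at most $26^{26(p+1)}$ types and a gap of at least $2^p$. In each family, take the largest parameter that $n$ allows. $\square$

## 5. Economic Lot Sizing Problem with Online Customer Selection

We now take the ELS model of Elmachtoub and Levi (2016). Customer $k$ asks for $d_k$ units by date $t_k$. An order costs $K$, holding costs $h$ per unit per period, rejection costs $r$ per unit, and late delivery is forbidden. The three cost parameters are positive. Rejection costs are now tied to quantities, so this model needs a separate analysis.

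Measure money in units of $K$, demand in units of $K/r$, and time in units of $r/h$. Then $K=h=r=1$. Let $Q$ be the set of order dates of an optimal offline solution. Let $\delta_k$ be the time from the latest order of $Q$ at or before $t_k$ until $t_k$, with $\delta_k=\infty$ if there is no such order. Then
$$C^*(U)=|Q|+\sum_kd_k\min\{1,\delta_k\}. \tag{3}$$

Let $\Omega=0.5671\ldots$ solve $\Omega e^\Omega=1$, and put
$$\lambda=\frac1{1-\Omega}=2.3102\ldots,\qquad a=\lambda-1 .$$
Since $a=\lambda\Omega$ and $\lambda/a=e^\Omega$,
$$\int_0^1\frac{1-u}{a+u}\,du=\lambda\ln\frac\lambda a-1=\lambda-2. \tag{4}$$

### 5.1. Staircase Algorithm

Draw $\alpha$ and $\xi$ independently and uniformly from $(0,1]$. Partition time into *cells* $[\alpha+i,\alpha+i+1)$, $i\in\mathbb Z$. Each cell keeps a nondecreasing step function $\pi$ with values in $[0,1]$, initially zero. For a *level* $v\in(0,\max\pi]$, let $f(v)$ be the earliest date in the cell at which $\pi\ge v$. One may think of $f(v)$ as the tentative order date when $\xi=v$.

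When a customer with due date $t$ arrives, its demand is fed continuously into its cell. Feeding raises the level $u=\pi(t)$, and $\pi(t')$ is replaced by $\max\{\pi(t'),u\}$ at all dates $t'\ge t$ of the cell. The demand $dm$ needed to raise the level by $du$ depends on the mode.

- **Sliding**, when $u<\max\pi$. The next level already has a tentative date $f(u+)>t$, which is moved to $t$. This uses
$$dm=\frac{f(u+)-t}{a^2}\,du .$$
- **Building**, when $u=\max\pi<1$. A new level is created with tentative date $t$. This uses
$$dm=\frac{du}{a+u-g},\qquad\text{where } g=\int_0^u(t-f(v))\,dv .$$
- **Idle**, when $u=1$. The remaining demand changes nothing.

**Staircase Algorithm:** Feed the demand of customer $k$, and then accept the customer exactly when $\xi\le\pi(t_k)$.

The functions $\pi$ do not depend on $\xi$. A unit of demand fed at level $u$ belongs to a customer who is accepted whenever $\xi\le u$.

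### 5.2. Bounding Production and Rejection Costs

Fix $\alpha$ and one cell. In Lemmas 6–8, expectations are over $\xi$. From now on $f(v)$ denotes the final tentative date of level $v$, and $b(v)\ge f(v)$ the date at which that level was built. The quantities $u$ and $g$ attached to a unit of demand keep their values from the moment it was fed.

Cells have length 1, so $0\le g\le u$. The rules therefore imply two facts about each level $v$ that is reached.

**(F1)** The demand used to build the levels in $dv$ lies between $dv/(a+v)$ and $dv/a$.

**(F2)** The total demand used to slide these levels is $(b(v)-f(v))\,dv/a^2$.

**Lemma 6.** *The expected rejection cost in a cell is less than 1.*

*Proof.* By (F1) and (F2), it is at most $\int_0^1(1-v)(a^{-1}+a^{-2})\,dv<1$. $\square$

The next lemma will be used where the optimum rejects everyone.

**Lemma 7.** *Let $D$ be the total demand in a cell. Its accepted customers can be served so that the expected setup, holding and rejection cost of the cell is at most $\lambda D$.*

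*Proof.* If $\xi$ is at most the final value of $\max\pi$, place one order at $f(\xi)$. This is a due date, and no accepted customer of the cell is due earlier. Otherwise nobody is accepted. The expected setup cost is
$$\max\pi=\int_{\rm build}(a+u-g)\,dm .$$

Let $D_b$, $D_s$ and $D_i$ be the building, sliding and idle demand. Each unit costs at most 1 in holding or rejection. Consider a building unit fed at level $u$. When $\xi\le u$ it is accepted, and its order date subsequently moves earlier by at most $b(\xi)-f(\xi)$. By (F2), its expected cost is at most $(1-u)+g+a^2D_s$.

Adding the setup cost, the total is at most
$$(1+a)D_b+a^2D_sD_b+D_s+D_i .$$
By (F1), $D_b\le1/a$, so this is at most $\lambda D$. $\square$

The most delicate case is a cell with a single optimal order.

**Lemma 8.** *Let $s$ be an order date in a cell. Let $D^-$ be the cell's demand due before $s$, and let $H=\sum_kd_k(t_k-s)^+$, summed over the cell. With orders at $s$ and at the cell's earliest due date, the expected holding and rejection cost is at most $(\lambda-2)+2D^-+aH$.*

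*Proof.* For a unit due at $t$, write $\delta=(t-s)^+$. A unit due before $s$ costs at most 1. Any other unit, fed at level $u$, has expected cost at most $(1-u)+u\delta$. The total is therefore at most
$$D^-+\int u\delta\,dm+\int_{{\rm slide},\,t\ge s}(1-u)\,dm+\int_{\rm build}(1-u)\,dm . \tag{5}$$

Customers due at or after $s$ slide level $v$ by a total distance of at most $(b(v)-s)^+$. This is the value of $\delta$ for the demand that built level $v$. Hence (F1) gives
$$\int_{{\rm slide},\,t\ge s}(1-u)\,dm\le\int_{\rm build}\frac{(1-u)(a+u)}{a^2}\,\delta\,dm . \tag{6}$$

During building, $(a+u)\,dm=du+g\,dm$. Each level is built at most once, so (4) gives
$$\int_{\rm build}(1-u)\,dm\le\lambda-2+\frac1a\int_{\rm build}(1-u)\,g\,dm .$$
Put $Z=\int(s-f(v))^+dv$, taken over all levels reached. Tentative dates only move earlier, so $g\le u\delta+Z$. Also $\int_{\rm build}(1-u)\,dm\le1/(2a)$ by (F1). Thus
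$$\int_{\rm build}(1-u)\,dm\le\lambda-2+\int_{\rm build}\frac{u(1-u)}a\,\delta\,dm+\frac Z{2a^2}. \tag{7}$$

The demand due before $s$ pays for the last term. Consider a level with $f(v)<s$. If $b(v)<s$, building it used at least $dv/\lambda$ of this demand. If $b(v)\ge s$, sliding it past $s$ used at least $(s-f(v))\,dv/a^2$ of this demand. Since $s-f(v)<1$ and $\lambda<2a^2$, both amounts are at least $(s-f(v))\,dv/(2a^2)$. So $Z/(2a^2)\le D^-$.

Substitute (6) and (7) into (5). For sliding and idle units, the coefficient of $\delta$ is $u\le1<a$. For building units, using $1/a<0.77$ and $1/a^2<0.6$, it is
$$u+\frac{(1-u)(a+u)}{a^2}+\frac{u(1-u)}a\le0.77+1.6u-1.37u^2<1.24<a .$$
Since $\int\delta\,dm=H$, the bound follows. $\square$

The three estimates can now be assembled across cells.

**Theorem 4.** *For ELS with stationary setup and holding costs and a common per-unit rejection cost, Staircase is $1/(1-\Omega)$-competitive.*

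*Proof.* Fix $\alpha$. Call customer $k$ *inside* if its cell contains an order of $Q$ at or before $t_k$, and *outside* otherwise. Give it the per-unit allowance
$$\beta_k=\begin{cases}a\delta_k&\text{if }k\text{ is inside},\\ 1&\text{if }k\text{ is outside and }\delta_k<1,\\ \lambda&\text{if }k\text{ is outside and }\delta_k\ge1.\end{cases}$$
We construct a production plan that uses all orders of $Q$ and at most one more per cell. We claim that a cell with $q$ orders of $Q$ has expected total cost at most $\lambda q+\sum_kd_k\beta_k$, where the sum is over its customers.

**Case 1: An order of $Q$ precedes the start of the cell by less than 1.** Use only the orders of $Q$. An outside customer has $\delta_k<2$ and costs at most $\max\{1,\delta_k\}\le\beta_k$ per unit. This settles $q=0$. If $q\ge1$, the allowances also cover the holding costs of inside customers. By Lemma 6, the remaining cost is at most $q+1\le\lambda q$.

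**Case 2: There is no such order.** Every outside customer now has allowance $\lambda$. If $q=0$, apply Lemma 7. If $q\ge1$, add an order at the cell's earliest due date, provided the cell has customers.

For $q=1$, Lemma 8 bounds the total cost by $2+(\lambda-2)+2D^-+aH$, which is within the claim. For $q\ge2$, the allowances cover all holding costs. By Lemma 6, setups and rejections then cost at most $q+2\le\lambda q$.

This proves the claim, and it remains to average over $\alpha$. A customer with $\delta_k<1$ is outside with probability $\delta_k$, so $\mathbb E\beta_k\le\delta_k+a\delta_k=\lambda\delta_k$. A customer with $\delta_k\ge1$ always has $\beta_k=\lambda$. The optimal plan for the accepted customers costs no more than the constructed one. Summing over cells and using (3) gives $\mathbb E\,C(U)\le\lambda C^*(U)$. $\square$

The guarantee cannot be improved. The following theorem is proved in the Appendix.

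**Theorem 5.** *If a randomized algorithm is $\rho$-competitive for this ELS model for all cost parameters and horizons, then $\rho\ge1/(1-\Omega)$.*

### 5.3. Staircase Implementation

Each customer adds at most one step to one function $\pi$. Sliding is linear on each existing step. The quantity $g$ stays constant while a customer is fed, because each newly reached level has tentative date $t$. Building with demand $m$ from level $u_0$ therefore ends at
$$\min\{1,\ (a+u_0-g)e^m-(a-g)\}.$$
The decision on customer $k$ takes $O(k)$ arithmetic operations and at most one exponential. The final plan is computed by the dynamic program of Wagner and Whitin (1958).

## References

Awerbuch, B., Y. Azar, Y. Bartal. 2004. On-line generalized Steiner problem. *Theoret. Comput. Sci.* **324** 313–324.

Ben-David, S., A. Borodin, R. Karp, G. Tardos, A. Wigderson. 1994. On the power of randomization in on-line algorithms. *Algorithmica* **11** 2–14.

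de Guzmán, M. 1975. *Differentiation of Integrals in $\mathbb R^n$*. Lecture Notes in Mathematics 481, Springer.

Elmachtoub, A.N., R. Levi. 2015. From cost sharing mechanisms to online selection problems. *Math. Oper. Res.* **40**(3) 542–557.

Elmachtoub, A.N., R. Levi. 2016. Supply chain management with online customer selection. *Oper. Res.* **64**(2) 458–473.

Hochbaum, D.S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32**(1) 130–136.

Karlin, A.R., C. Kenyon, D. Randall. 2003. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* **36** 209–224.

Karlin, A.R., M.S. Manasse, L.A. McGeoch, S. Owicki. 1994. Competitive randomized algorithms for nonuniform problems. *Algorithmica* **11** 542–571.

Lu, T., R. Ren, S. Liu, K. Tang. 2026. Online multi-level aggregation and subadditive batching with maximum delay. arXiv:2608.06796.

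Meyerson, A. 2001. Online facility location. *Proc. 42nd IEEE FOCS* 426–431.

Sang, H., B. Sun, X. Tan. 2026. Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651.

Tan, X., S. Yu, R. Boutaba, A. Leon-Garcia. 2023. Threshold policies with tight guarantees for online selection with convex costs. arXiv:2310.06166.

Wagner, H.M., T.M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Sci.* **5**(1) 89–96.

Yao, A.C. 1977. Probabilistic computations: Toward a unified measure of complexity. *Proc. 18th IEEE FOCS* 222–227.

Zhang, H., V. Conitzer. 2020. Combinatorial ski rental and online bipartite matching. *Proc. 21st ACM Conference on Economics and Computation*.

## Appendix. Proofs

*Proof of Theorem 5.* We use the normalized units of Section 5. Let $1/\eta\ge2$ be an integer, and set
$$k_0=\lceil\Omega/\eta\rceil,\qquad N=k_0+\lceil2\rho/\eta^2\rceil,\qquad\tau=1/N^2 .$$
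For $k=1,\dots,N$, customer $k$ has demand $\eta$ and due date $t_k=(N-k+1)\tau$. In the original units, these are unit demands in consecutive decreasing periods, with $K/r=1/\eta$ and $r/h=N^2$. Any subset of these customers can be served by one order with holding cost at most $N\eta\cdot N\tau=\eta$.

We first show that the algorithm must incur a substantial rejection cost. Let $F_k$ be the probability that it accepts at least one of the first $k$ customers, and let $G_k=\eta\sum_{j\le k}(1-F_j)$. On $U_k$, its expected rejection cost is at least $G_k$ and its expected setup cost is at least $F_k$. Comparison with rejecting everyone gives $F_k+G_k\le\rho k\eta$.

Put $E_k=\rho-1+\rho k\eta-G_k$, so that $E_0=\rho-1$. Then
$$E_k-E_{k-1}=\eta(\rho-1+F_k)\le\eta E_k .$$
Hence $E_k\le(\rho-1)(1-\eta)^{-k}$, and so
$$G_{k_0}\ge\rho-1+\rho k_0\eta-(\rho-1)(1-\eta)^{-k_0}. \tag{8}$$

We next force a production cost of 2. Since $C^*(U_N)\le2$, the expected number of rejections is at most $2\rho/\eta$. Some customer $\ell>k_0$ is therefore rejected with probability at most $\eta$. Consider the sequence $U_\ell$ followed by one customer due at $t_{\ell-1}$, with integer demand $D\ge\max\{1/\tau,\,2\rho/\eta\}$.

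An offline solution can order at $t_{\ell-1}$ and reject only customer $\ell$, at a cost of at most $1+2\eta\le2$. The algorithm thus rejects the last customer with probability at most $2\rho/D\le\eta$. With probability at least $1-2\eta$, it accepts both that customer and customer $\ell$. It must then either place two orders, or place one and hold $D$ units for time at least $\tau$. Either choice costs at least 2. Consequently,
$$\rho(1+2\eta)\ge G_{k_0}+2(1-2\eta).$$

Insert (8) and let $\eta\to0$. Using $e^\Omega=1/\Omega$, we obtain
$$\rho\ge\rho+1+\rho\Omega-\frac{\rho-1}{\Omega}.$$
This is equivalent to $\rho(1-\Omega^2)\ge1+\Omega$, that is, $\rho\ge1/(1-\Omega)$. $\square$
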